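\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{state}{Statement}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}^n}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\ba}{\bs{a}}
\newcommand{\bc}{\bs{c}}
\newcommand{\bg}{\bs{g}}
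\newcommand{\bh}{\bs{h}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bw}{\bs{w}}
\newcommand{\ff}{\bs{f}}
\newcommand{\al}{\bs{\alpha}}
\newcommand{\nm}[1]{\lVert #1\rVert_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\KL}{KL}

\title{Model-adapted Fourier sampling for generative networks\\ with a noise-tolerant solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many rows of a unitary matrix, such as the DFT, must be sampled to recover a signal in the range of a ReLU network $G:\R^k\to\R^n$ of depth $d$. Berk et al.\ showed that $O(kd\nm{\al}^2)$ model-adapted measurements suffice up to logarithms, where $\al$ is the vector of local coherences. For well-behaved networks this is $k^2d^2$, and they asked whether $kd$ is enough. We show that the extra factor $kd$ can be replaced by a measure of how hard $G$ is to invert from the \emph{fully sampled} signal. Suppose that some solver inverts $G$ to accuracy $\Lambda\nu$ from $T$ gradients or loss differences, each computed for a target perturbed by at most $\nu$. Then least squares recovers any fixed signal from $O(\nm{\al}^2\Lambda^2\log T)$ noiseless measurements, up to a squared logarithm and a term doubly logarithmic in the accuracy. We prove a matching worst-case lower bound for non-adaptive sampling when $T\ge(\Lambda\nm{\al})^8$. With $\Lambda^4$ in place of $\Lambda^2$, up to logarithms, a second decoder amplifies model mismatch and sample-independent noise only by $O(\Lambda)$. Thus $kd$ measurements suffice, up to logarithms, for well-behaved networks with polynomial $T$ and bounded $\Lambda$. The guarantees are non-uniform in the signal, and we show that they must be.
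\end{abstract}

\section{Introduction}

In generative compressed sensing, a signal $\x_0\in\R^n$ is recovered from $m\ll n$ linear measurements using the knowledge that it lies near the range of a neural network~\cite{bora}. We consider the networks studied in~\cite{berk22,berk23}. Write $\sigma(t):=\max\{t,0\}$, applied entrywise to vectors.

\begin{definition}[$(k,d,n)$-Generative Network]
A $(k,d,n)$-generative network is a nonzero map $G(\z)=W^{(d)}\sigma(\cdots W^{(2)}\sigma(W^{(1)}\z))$, where $W^{(i)}\in\R^{k_i\times k_{i-1}}$ and $2\le k=k_0\le k_i\le k_d=n$.
\end{definition}

About $kd$ Gaussian measurements suffice for such a prior~\cite{bora}. In applications such as MRI, however, the measurements must be rows $\ff_j^*$ of a fixed unitary matrix $F\in\CC^{n\times n}$. Berk, Brugiapaglia, Plan, Scott, Sheng and Y\i lmaz~\cite{berk23} draw these rows according to their alignment with the cone $\cT:=\range(G)-\range(G)$.

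\begin{definition}[Model-Adapted Sampling]
The \emph{local coherences} are $\alpha_j:=\sup\{|\ff_j^*\bu|:\bu\in\cT,\ \nm{\bu}=1\}$. The \emph{model-adapted sampling matrix} $S\in\R^{m\times n}$ has rows $\bs{e}_{j_1}^*,\dots,\bs{e}_{j_m}^*$, where $j_1,\dots,j_m$ are drawn independently with probabilities $p_j:=\alpha_j^2/\nm{\al}^2$.
\end{definition}

In~\cite{berk23} the supremum is over a larger cone $\Delta(\cT)$, obtained by replacing each convex piece of $\cT$ by its span. Our upper bounds hold for either choice.

The main result of~\cite{berk23} is that $m\gtrsim\nm{\al}^2\,kd\log(n/k)$ measurements suffice. A network is considered well-behaved when $\nm{\al}^2\lesssim kd$ up to logarithms, and the bound is then $k^2d^2$. That paper leaves open whether this can be lowered to the Gaussian rate $kd$.

The factor $kd\log(n/k)$ comes from a union bound over all linear pieces of $G$. We show that it can be replaced by the logarithm of the number of steps needed to invert $G$ when no subsampling takes place. The steps we count are the following.

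\begin{definition}[Query]
A \emph{query} is a linear subspace $\cU\subseteq\cT$. An \emph{answer} is a vector $\ba\in\cU$. It is \emph{$\nu$-accurate for $\x$} if $\nm{\ba-\Pi_\cU\x}\le\nu$.
\end{definition}

Queries supply what first-order methods use about the loss $\frac12\nm{G(\z)-\x}^2$. The gradient at $\z$ depends on $\x$ only through its projection on the range of the Jacobian. The difference of the losses at $\z$ and $\z'$ depends only on its projection on the line spanned by $G(\z)-G(\z')$. Both subspaces lie in $\cT$. A $\nu$-accurate answer therefore gives the exact gradient or loss difference for some target within distance $\nu$ of $\x$. This target may change adversarially from one query to the next.

\begin{definition}[Invertible Set]\label{def:inv}
Let $T\in\mathbb{N}$, $\Lambda\ge1$ and $\rho\in(0,\frac12]$. A nonempty closed set $\cV\subseteq\range(G)\cap\ball$ is \emph{$(T,\Lambda,\rho)$-invertible} if for each $\nu\ge\rho/\Lambda$ there is a deterministic procedure, the \emph{solver at level $\nu$}, with two properties.
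\begin{enumerate}
\item Whatever answers it receives, it makes at most $T$ adaptively chosen queries and outputs a vector in $\R^n$.
\item If all the answers are $\nu$-accurate for some $\x\in\cV$, the output is within $\Lambda\nu$ of $\x$.
\end{enumerate}
\end{definition}

Thus $\Lambda$ is the sensitivity of the solver to noise, and $\rho$ is the finest accuracy asked of it. The definition does not involve $F$ or the sampling, and it does not restrict computation between queries. Exhaustive search shows that every network is invertible with $\Lambda=8$ and $\log T\lesssim kd\log(2en/k)$. When the fully sampled loss has no spurious approximate critical points, $T$ is only linear in $k$. Section~\ref{sec:examples} gives these and other examples.

We prove that, up to logarithms, $\nm{\al}^2\Lambda^2\log T$ noiseless measurements determine any fixed signal in an invertible set, and that this rate cannot be improved in general by non-adaptive sampling. The decoder is least squares, and the solver appears only in the proof. Its existence implies that the entropy of a random signal in $\cV$ is at most about $\nm{\al}^2\Lambda^2\log T$ times the entropy of one random measurement. Consequently, few well-separated signals can differ from $\x_0$ mainly on a small set of frequencies, and these are the signals that a random sample is likely to confuse with $\x_0$.

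\paragraph{Prior Work}
Subsampled unitary measurements were analysed for generative priors in~\cite{berk22}, and adapted sampling in~\cite{cs4ml,berk23}. Later work treats Lipschitz generators~\cite{unified}, denoising~\cite{denoise}, partially deterministic sampling~\cite{partial}, Bayesian recovery~\cite{bayes}, infinite-dimensional signals~\cite{infinite} and conditional generators~\cite{conditional}. To our knowledge, the bounds for generative priors in this literature all multiply a coherence by a metric entropy or by the logarithm of a number of pieces, and so are quadratic in $k$. For sparse vectors the analogous product is avoided by finer covering arguments~\cite{rv,hr}, which inspired our use of level sets. Those arguments prove the restricted isometry property, which can fail in our setting (Proposition~\ref{prop:uniform}).

The closest algorithmic result is due to Gruhlke, Nouy and Trunschke~\cite{gnt}. They analyse one method, a natural gradient descent that draws new samples adapted to each tangent space, assuming a retraction with quadratic error. Our main theorems allow any solver, need no such smoothness, and use samples drawn in advance. Gradient methods for random networks with Gaussian measurements are analysed in~\cite{hv,hhhv}.

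Our queries are vector-valued statistical queries~\cite{kearns}. Feldman, Guzm\'an and Vempala~\cite{fgv} study gradient methods in that model, and point out the extra samples that adaptive queries appear to require. Our second decoder answers queries from a surrogate and corrects the surrogate when it is caught in an error. This device comes from statistical query learning~\cite{feldman} and from private and adaptive data analysis~\cite{hardt,dwork}. Our entropy inequality is proved by studying the extremizer of an entropy functional, in the spirit of~\cite{ib,ggmt} and of the decompositions in~\cite{eldan}. It also uses the Gaussian perturbation of Catoni and Giulini~\cite{catoni}.

\paragraph{Notation}
We write $[l]:=\{1,\dots,l\}$, $\ball$ for the closed Euclidean unit ball of $\R^n$, and $\bs{e}_j$ for the canonical basis vectors. For a closed set $\cV$, $\Pi_\cV\x$ is a point of $\cV$ nearest to $\x$. Logarithms are natural unless a base is shown. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

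\section{Main Result}

Throughout, $\tilde D:=\operatorname{diag}(p_{j_1}^{-1/2},\dots,p_{j_m}^{-1/2})$ and $A:=m^{-1/2}\tilde DSF$ is the preconditioned measurement matrix. For a signal $\x_0$, the model mismatch is $\x^\perp:=\x_0-\Pi_\cV\x_0$.

\begin{theorem}\label{thm:main}
Let $G$ be a $(k,d,n)$-generative network, $F\in\CC^{n\times n}$ a unitary matrix, and $S$ the model-adapted sampling matrix. Let $\cV$ be $(T,\Lambda,\rho)$-invertible, let $\ell:=\log(e\Lambda\nm{\al})$ and let $\varepsilon\in(0,1)$. Fix $\x_0\in\R^n$. If
\[
m\ge C\nm{\al}^2\left(\Lambda^2\ell^2\log(2T)+\log\log\frac4\rho+\log\frac1\varepsilon\right),
\]
then the following statement holds with probability at least $1-\varepsilon$, for a number $K\le\exp(C\ell^2)$.
\begin{state}\label{st:rec}
For any $\bs{\eta}\in\CC^m$, let $\bs{b}:=m^{-1/2}SF\x_0+\bs{\eta}$. Whenever $\hat\x\in\cV$ and $\hat\varepsilon\ge0$ satisfy $\nm{A\hat\x-\tilde D\bs{b}}\le\min_{\x\in\cV}\nm{A\x-\tilde D\bs{b}}+\hat\varepsilon$, we have
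\[
\nm{\hat\x-\x_0}\le\nm{\x^\perp}+K\left(2\nm{A\x^\perp}+2\nm{\tilde D\bs{\eta}}+\hat\varepsilon+\rho\right).
\]
\end{state}
\end{theorem}

\begin{remark}
If $\x_0\in\cV$, every point of $\cV$ with the same measurements as $\x_0$ lies within $K\rho$ of it. So the preconditioner may be omitted in the noiseless in-range case, as it is in the experiments of~\cite{berk23}. If $\cV=\range(G)\cap\ball$ and $\nm{\x_0}<1$, then $\cV-\x_0$ coincides with a cone up to some radius $r_0>0$. Recovery is exact when $K\rho<r_0$, since a second consistent point could be moved along its ray to distance $r_0$.
\end{remark}

The factor $K$ is quasi-polynomial. A different decoder reduces it to the sensitivity of the solver itself.

\begin{theorem}\label{thm:stable}
Let $G,F,S,\cV,\ell,\varepsilon$ be as in Theorem~\ref{thm:main}. Suppose that either
\begin{enumerate}
\item[(i)] $m\ge C\nm{\al}^2\left(\Lambda^4\ell^2\log(2T\Lambda\ell)+\log\log(4/\rho)\right)\log(2/\varepsilon)$, or
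\item[(ii)] $m\ge C\nm{\al}^2\Lambda^4\log(2/\rho)\,\log\left(2T\Lambda\log(2/\rho)/\varepsilon\right)$.
\end{enumerate}
Then there is a decoder with the following property. For each fixed $\x_0\in\R^n$ and $\bs{\xi}\in\CC^n$, given $S$ and $S(F\x_0+\bs{\xi})$, it returns with probability at least $1-\varepsilon$ a vector $\hat\x$ with
\[
\nm{\hat\x-\x_0}\le C\left(\Lambda\nm{\x^\perp}+\Lambda\nm{\bs{\xi}}+\rho\right).
\]
In case (ii), the decoder consists of at most $C\Lambda^2\log(2/\rho)$ runs of the solver and a number of further arithmetic operations polynomial in $n$, $m$ and $T$.
\end{theorem}

\begin{remark}
Suppose that $\nm{\al}^2\lesssim kd$, $\Lambda\lesssim1$, $T\le n^C$ and $\rho\ge2^{-n}$. Then Theorems~\ref{thm:main} and~\ref{thm:stable}(i) need $O(kd\log^2(kd)\log n)$ measurements for constant $\varepsilon$. For these networks, this answers the non-uniform version of the question in~\cite{berk23}.
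\end{remark}

\begin{remark}
Neither proof uses the architecture of $G$; see Theorem~\ref{thm:general}. Case (ii) also covers sampling whole blocks of rows, and has an adaptive variant that does not require computing $\al$; see Remark~\ref{rmk:variants}.
\end{remark}

The sample complexity in Theorem~\ref{thm:main} is optimal in all three parameters, up to the factor $\ell^2$. In the next two results $F$ is any real orthogonal matrix or the DFT matrix.

\begin{theorem}\label{thm:lower}
Let $\mu\ge21$, $\Lambda\ge38$ and $T\ge(\mu\Lambda)^8$. For all sufficiently large $n$ there is a $(2,2,n)$-generative network with the following properties.
\begin{enumerate}
\item $\nm{\al}\le\mu$, even if the coherences are taken with respect to $\Delta(\cT)$.
\item $\cV:=\range(G)\cap\ball$ is $(T,\Lambda,\rho)$-invertible for every $\rho$.
\item Suppose that $m$ rows of $F$ are chosen, possibly at random, independently of the signal. If some decoder recovers each $\x_0\in\cV$ within distance $1/3$ with probability at least $1/2$ from these noiseless measurements, then $m\ge c\mu^2\Lambda^2\log T$.
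\end{enumerate}
\end{theorem}

Finally, the signal must be fixed before $S$ is drawn.

\begin{proposition}\label{prop:uniform}
Let $k\ge2$ and $n\ge8k^2$. There is a $(2k,3,n)$-generative network with $\nm{\al}^2\le26k$ for which $\cV:=\range(G)\cap\ball$ is $(1,12,\rho)$-invertible for every $\rho$. For any choice of fewer than $k^2$ rows of $F$, two points of $\cV$ at distance at least $k^{-Ck}$ have the same measurements.
\end{proposition}

Here the coherences are taken with respect to $\cT$. For this network the restricted isometry property needs $k^2$ rows, while Theorem~\ref{thm:main} recovers each fixed signal to accuracy $e^{-k^2}$ from $O(k\log^2k)$ rows.

\section{Examples}\label{sec:examples}

We verify Definition~\ref{def:inv} in three situations. The proofs are in Section~\ref{sec:exproofs}.

\paragraph{Arbitrary Networks}
With exhaustive search as the solver, our theorems return a non-uniform version of the rate in~\cite{berk23}, up to logarithms.

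\begin{proposition}\label{prop:all}
For every $(k,d,n)$-generative network and every $\rho$, the set $\range(G)\cap\ball$ is $(T,8,\rho)$-invertible with $\log T\lesssim kd\log(2en/k)$.
\end{proposition}

\paragraph{Networks Without Spurious Critical Points}
The latent space is a finite union of closed full-dimensional polyhedral cones, on each of which $G$ is given by a matrix. Let $\cM(\z)$ be the set of these matrices for the cones containing $\z$.

\begin{definition}[Benign Set]
Let $\gamma\in(0,1]$. A vector $\bv$ is a \emph{$\gamma$-descent direction at $\z$ for $\x$} if every $M\in\cM(\z)$ satisfies $M\bv\ne0$ and
\[
\ip{M\bv}{\x-G(\z)}\ge\gamma\nm{M\bv}\nm{\x-G(\z)}.
\]
A nonempty closed set $\cV\subseteq\range(G)\cap\ball$ is \emph{$(N,\gamma,\rho)$-benign} if there are starting points $\z_1,\dots,\z_N$ with the following property. For each $\x\in\cV$ there is an $i$ such that every $\z$ with $\rho/2<\nm{G(\z)-\x}\le(1+\gamma)\nm{G(\z_i)-\x}$ has a $\gamma$-descent direction for $\x$.
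\end{definition}

Away from the kinks of $G$, the inequality says that the residual makes an angle at most $\arccos\gamma$ with the tangent space. It is required only on a sublevel set determined by one of $N$ restarts. Nothing is assumed about the number of pieces, the Lipschitz constant, or how fast the Jacobian changes.

\begin{proposition}\label{prop:benign}
Let $\cV$ be $(N,\gamma,\rho)$-benign.
\begin{enumerate}
\item[(a)] $\cV$ is $(T,40/\gamma,\rho)$-invertible with $T\lesssim(N+k)\gamma^{-2}\log(2/\rho)$. Hence Theorem~\ref{thm:main} applies when
\[
m\ge C\nm{\al}^2\left(\frac1{\gamma^2}\log^2\frac{e\nm{\al}}{\gamma}\,\log\frac{(N+k)\log(2/\rho)}{\gamma}+\log\frac1\varepsilon\right).
\]
\item[(b)] If rows may be chosen adaptively, no coherence assumption is needed. For every unitary $F$, each $\x_0\in\cV$ can be recovered within distance $\rho$, with probability at least $1-\varepsilon$, from $C(N+k)\gamma^{-4}\log(2/\rho)\log\frac{2\log(2/\rho)}{\gamma\varepsilon}$ noiseless measurements.
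\end{enumerate}
\end{proposition}

\paragraph{Expansive Networks}
The weight distribution condition of Hand and Voroninski~\cite{hv}, recalled in Section~\ref{sec:exproofs}, holds with high probability for sufficiently expansive Gaussian layers. The output layer below may depend on the hidden layers and on $F$.

\begin{proposition}\label{prop:wdc}
Let $d\ge2$. Suppose that $W^{(1)},\dots,W^{(d-1)}$ satisfy the weight distribution condition with constant $cd^{-16}$ and that $W^{(d)}$ has orthonormal columns. Then for every $\rho$, the set $\range(G)\cap\ball$ is $(T,Cd^5,\rho)$-invertible with $T\le(d\log(2/\rho))^C$.
\end{proposition}

At any fixed depth, these networks therefore need only $\nm{\al}^2$ measurements up to logarithms.

\section{Conclusion}

For a fixed noiseless signal, the worst-case cost of non-adaptive sampling of an invertible set is $\nm{\al}^2\Lambda^2\log T$ up to logarithms, and the sampling distribution of~\cite{berk23} attains it. The rate $k^2d^2$ corresponds to inversion by exhaustive search. A well-behaved network that is invertible in polynomially many steps with bounded sensitivity needs only about $kd$ measurements.

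We do not know whether the error bound of Theorem~\ref{thm:stable} can be had with $\Lambda^2$ in place of $\Lambda^4$ in the number of measurements. We have also not established how large $\Lambda$ is for trained networks. Our bounds improve on the quadratic rate only when $\Lambda^2\log T$, or $\Lambda^4\log T$ for stable recovery, is substantially smaller than $kd$.

\appendix
\renewcommand\thesection{A\arabic{section}}

\section{Additional Notation}

We write $H$ for Shannon entropy, $I$ for mutual information and $\KL$ for relative entropy. Given a probability vector $\bs{p}$, the letter $J$ denotes a random index with law $\bs{p}$. For $\bh\in\CC^n$ and $p_j>0$, put $\bh[j]:=\ff_j^*\bh/\sqrt{p_j}$. Then
\[
\nm{A\bh}^2=\frac1m\sum_{i=1}^m|\bh[j_i]|^2,\qquad \E|\bh[J]|^2\le\nm{\bh}^2 .
\]
For a subspace $\cU\subseteq\R^n$ and $s\in\CC$, put $\bs{\phi}_\cU(j,s):=\Pi_\cU\re(s\ff_j)/\sqrt{p_j}$. A set is \emph{$s$-separated} if its distinct points are at distance at least $s$.

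\section{Generalized Main Result}

\begin{theorem}[Generalized Main Result]\label{thm:general}
Let $\cV\subseteq\ball$ be any nonempty closed set, and let $\cT\subseteq\R^n$ be a nonzero cone containing $\cV-\cV$. Suppose that $\cV$ has solvers as in Definition~\ref{def:inv}, whose queries are subspaces of this cone. Let $\bs{p}$ be a probability vector and $\mu$ a number such that
\begin{equation}\label{eq:coh}
|\ff_j^*\bu|\le\mu\sqrt{p_j}\,\nm{\bu}\qquad\text{for all }\bu\in\cT,\ j\in[n].
\end{equation}
If the rows of $S$ are drawn independently from $\bs{p}$, then Theorems~\ref{thm:main} and~\ref{thm:stable} hold with $\mu$ in place of $\nm{\al}$.
\end{theorem}

Model-adapted sampling satisfies \eqref{eq:coh} with $\mu=\nm{\al}$, so it suffices to prove this version. We work under its hypotheses in the next two sections, with $\ell=\log(e\Lambda\mu)$.

Squaring \eqref{eq:coh} and summing over $j$ gives $\mu\ge1$. Rows with $p_j=0$ are orthogonal to $\cT$. Hence every $\bh\in\cT$ satisfies $|\bh[j]|\le\mu\nm{\bh}$ and $\E|\bh[J]|^2=\nm{\bh}^2$. For a subspace $\cU\subseteq\cT$ and $\bu\in\cU$, we have $\ip{\bu}{\bs{\phi}_\cU(j,s)}=\re(s\,\overline{\bu[j]})$. It follows that
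\begin{equation}\label{eq:phi}
\nm{\bs{\phi}_\cU(j,s)}\le\mu|s|,\qquad \E\,\bs{\phi}_\cU(J,\bh[J])=\Pi_\cU\re\bh\quad\text{for all }\bh\in\CC^n .
\end{equation}

\section{Proof of Theorem~\ref{thm:general}}

We state three lemmas and deduce the theorem from them. They are proved in Section~\ref{sec:lemmas}. The first is the only place where the solver enters the analysis of least squares. Set
\[
\beta:=2^{13}\mu^2\Lambda^2\log(2T).
\]

\begin{lemma}[Entropy of a Signal and of One Measurement]\label{lem:entropy}
Let $\delta>0$ and $R\ge s\ge\max\{32\Lambda\delta,4\rho\}$. Let $\cX\subseteq\cV$ be $s$-separated with diameter at most $R$. For $\x\in\cX$ and $p_j>0$, let $Y(\x,j)\in\CC$ satisfy $|Y(\x,j)-\x[j]|\le\delta$. If $X$ is a random element of $\cX$ independent of $J$, and $Y:=Y(X,J)$, then
\[
H(X)\le\beta\,H(Y\mid J)+2\log(2R/s).
\]
\end{lemma}

We use it to count the signals whose difference from a fixed point is concentrated on few frequencies. This gives a one-sided isometry bound at that point. Set
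\[
K:=32\mu\,(64\mu\Lambda)^{\log_2(8\mu^2)}\le\exp(C\ell^2).
\]

\begin{lemma}[Lower Isometry at a Fixed Point]\label{lem:lower}
Fix $\x_1\in\cV$ and $r\ge K\rho$, and let $m\ge C\beta\ell^2$. With probability at least $1-2\exp(-m/(128\mu^2))$, every $\x\in\cV$ with $r/2<\nm{\x-\x_1}\le r$ satisfies $\nm{A(\x-\x_1)}\ge r/K$.
\end{lemma}

Take $\x_1:=\Pi_\cV\x_0$. Apply Lemma~\ref{lem:lower} to each $r\in\{2,1,\frac12,\dots\}$ with $r\ge K\rho$. There are at most $\log_2(1/\rho)$ such values. Under the condition on $m$ in Theorem~\ref{thm:main}, a union bound shows that with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:anchored}
\nm{\x-\x_1}\le K\max\{\rho,\nm{A(\x-\x_1)}\}\qquad\text{for all }\x\in\cV .
\end{equation}
In Statement~\ref{st:rec} we have $\tilde D\bs{b}=A\x_1+A\x^\perp+\tilde D\bs{\eta}$. Comparing $\hat\x$ with $\x_1$ gives
\[
\nm{A(\hat\x-\x_1)}\le2\nm{A\x_1-\tilde D\bs{b}}+\hat\varepsilon\le2\nm{A\x^\perp}+2\nm{\tilde D\bs{\eta}}+\hat\varepsilon .
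\]
Together with \eqref{eq:anchored} and the triangle inequality, this proves Theorem~\ref{thm:main}.

For Theorem~\ref{thm:stable}, put $\tilde\x:=\x_0+F^*\bs{\xi}$ and $\omega:=\nm{\tilde\x-\x_1}\le\nm{\x^\perp}+\nm{\bs{\xi}}$. A sample reveals the pair $(J,\tilde\x[J])$.

\begin{lemma}[Refinement]\label{lem:refine}
Given $\y_0\in\R^n$, $R\ge0$ and $L\in\mathbb{N}$, there is a procedure that uses at most $C\mu^2\Lambda^4L\log(2T\Lambda L/\varepsilon)$ new samples and $14\Lambda^2L$ runs of the solver, and returns $\hat\x$ with $\nm{\hat\x-\y_0}\le4R$. If $\nm{\y_0-\x_1}\le R$, then with probability at least $1-\varepsilon$,
\[
\nm{\hat\x-\x_1}\le5\max\{20\Lambda\omega,\ 2\rho,\ 2^{-L}R\}.
\]
\end{lemma}

Case (ii) follows by taking $\y_0=0$, $R=1$ and $L=\lceil\log_2(1/\rho)\rceil$.

For case (i) we first obtain success probability $9/10$. Split the samples into three parts. Let $A$ and $A'$ be the preconditioned matrices of the first two.

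The first part is large enough for \eqref{eq:anchored} to hold with probability $49/50$. Let $\y_0$ minimize $\nm{A(\x-\tilde\x)}$ over $\x\in\cV$, and put $\bh:=\y_0-\x_1\in\cT$. By Markov's inequality, $\nm{A(\x_1-\tilde\x)}\le8\omega$ with probability $63/64$. On these two events, $\nm{\bh}\le K(16\omega+\rho)$.

The second part has $C\mu^2$ samples. Condition on the first part and put $R:=3\nm{A'(\y_0-\tilde\x)}$. With probability $63/64$,
\[
R\le24(\nm{\bh}+\omega)\lesssim K(\omega+\rho).
\]
We also claim that if $\nm{\bh}>2\omega$, then $R\ge\nm{\bh}$ with probability $49/50$. Let $Z:=\min\{|(\y_0-\tilde\x)[J]|,\ \mu\nm{\bh}\}$. Since $|\bh[J]|\le\mu\nm{\bh}$, the variable $Z$ differs from $|\bh[J]|$ by at most $|(\x_1-\tilde\x)[J]|$. Thus $\E Z^2\ge(\nm{\bh}-\omega)^2\ge\nm{\bh}^2/4$. As $Z^2\le\mu^2\nm{\bh}^2$, the Chernoff bound shows that the empirical mean of $Z^2$ is at least $\nm{\bh}^2/8$ with probability $49/50$. The claim follows.

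Use the third part for Lemma~\ref{lem:refine}, with this $\y_0$ and $R$, with $L=\lceil\log_2K\rceil\lesssim\ell^2$, and with failure probability $1/50$. Suppose that none of the five failures above occurs, which has probability at least $9/10$. If $R\ge\nm{\bh}$, the lemma gives $\nm{\hat\x-\x_1}\lesssim\Lambda\omega+\rho$. Otherwise $R<\nm{\bh}\le2\omega$, and $\nm{\hat\x-\x_1}\le4R+\nm{\bh}\le10\omega$.

Finally, repeat independently $C\log(2/\varepsilon)$ times. Among the outputs, return the centre of the smallest ball that is centred at an output and contains more than half of them. By Hoeffding's inequality, more than half of the outputs are accurate with probability at least $1-\varepsilon$, and then this choice at most triples the error. Since $\nm{\x_1-\x_0}=\nm{\x^\perp}$, the proof is complete. \qed

\section{Proof of the Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
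The set $\cX$ is finite. For a law $\pi$ on $\cX$ and $X\sim\pi$, define
\[
\Phi(\pi):=H(X)-\beta H(Y\mid J).
\]
Let $\Phi^*(r)$ be the maximum of $\Phi$ over laws whose support has diameter at most $r$. It is attained, because these laws form a finite union of simplices and $\Phi$ is continuous. For $r<s$ only point masses qualify, so $\Phi^*(r)=0$. It suffices to show that
\begin{equation}\label{eq:halving}
\Phi^*(r)\le\Phi^*(r/2)+2\log2\qquad\text{for }r\ge s,
\end{equation}
since at most $\log_2(2R/s)$ halvings take $R$ below $s$. Fix $r\ge s$, let $\pi$ attain $\Phi^*(r)$, and let $X\sim\pi$.

\emph{Step 1: a consequence of maximality.} Let $W$ be any random variable such that $(X,W)$ is independent of $J$. The conditional law $\pi_W$ of $X$ given $W$ is supported inside the support of $\pi$. Hence
\[
H(X\mid W)-\beta H(Y\mid J,W)=\E\,\Phi(\pi_W)\le H(X)-\beta H(Y\mid J).
\]
Since $W$ and $J$ are independent, this reads
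\begin{equation}\label{eq:sdpi}
I\big(W;(J,Y)\big)=I(W;Y\mid J)\le\beta^{-1}I(W;X).
\end{equation}

\emph{Step 2: running the solver on the mean.} Put $\y:=\E X$ and $\nu:=r/(4\Lambda)\ge\rho/\Lambda$. Run the solver at level $\nu$, answering each query $\cU$ by $\Pi_\cU\y$. Let $\cU_1,\dots,\cU_T$ be its queries, padded with $\{0\}$ if necessary, and let $\hat\x$ be its output. These objects are deterministic. Define
\[
\Gamma(\x):=\max_{t\in[T]}\nm{\Pi_{\cU_t}(\x-\y)}.
\]
If $\x\in\cX$ and $\Gamma(\x)\le\nu$, then all the answers were $\nu$-accurate for $\x$, so $\nm{\x-\hat\x}\le r/4$. Therefore the set $\{\x\in\cX:\Gamma(\x)\le\nu\}$ has diameter at most $r/2$.

\emph{Step 3: we show that $\E\,\Gamma(X)\le\nu/2$.} Choose, as functions of $X$, an index $t\in[T]$ and a vector $\bu\in\cU_t$ with $\nm{\bu}\le1$ and $\ip{\bu}{X-\y}=\Gamma(X)$. Let $\bg$ be an independent standard Gaussian vector in $\R^n$, and put
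\[
\bw:=\bu+\Pi_{\cU_t}\bg,\qquad W:=(t,\bw).
\]
Let $Q$ be the law under which $t$ is uniform on $[T]$ and $\bw$ is standard Gaussian on $\cU_t$. The conditional law of $W$ given $X$ has relative entropy $\log T+\nm{\bu}^2/2$ with respect to $Q$. Mutual information is at most the average of this quantity, so $I(W;X)\le\log(2T)$.

Let $P$ be the joint law of $W$ and $(J,Y)$, and let $P'$ be the product of their laws. By \eqref{eq:sdpi}, $\KL(P\|P')\le\log(2T)/\beta$. We realize $P'$ by generating $W$ from $X$, and $Y$ from an independent copy $X'$. Consider the function
\[
\psi(W,J,Y):=\ip{\bw}{\bs{\phi}_{\cU_t}(J,Y-\y[J])}.
\]
Under either law, averaging over $\bg$ replaces $\bw$ by $\bu$. After that, replacing $Y$ by $X[J]$, respectively $X'[J]$, changes the mean by at most $\delta\,\E|\bu[J]|\le\delta$. By \eqref{eq:phi},
\[
\E_P\psi\ge\E\ip{\bu}{X-\y}-\delta=\E\,\Gamma(X)-\delta,\qquad
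\E_{P'}\psi\le\E\ip{\bu}{X'-\y}+\delta=\delta .
\]
For the second moments, note that $\E_{\bg}\ip{\bw}{\bv}^2=\ip{\bu}{\bv}^2+\nm{\bv}^2\le2\nm{\bv}^2$ for every $\bv\in\cU_t$. Also $\nm{X-\y}\le r$ and $\delta\le r$. So under either law,
\[
\E\psi^2\le2\mu^2\,\E|Y-\y[J]|^2\le2\mu^2(r+\delta)^2\le8\mu^2r^2 .
\]
Apply Cauchy--Schwarz and the standard inequality $\int(\sqrt{dP}-\sqrt{dP'})^2\le\KL(P\|P')$:
\begin{align*}
\E_P\psi-\E_{P'}\psi&=\int\psi\,(\sqrt{dP}+\sqrt{dP'})(\sqrt{dP}-\sqrt{dP'})\\
&\le\left(2\E_P\psi^2+2\E_{P'}\psi^2\right)^{1/2}\KL(P\|P')^{1/2}
\le\left(\frac{32\mu^2r^2\log(2T)}{\beta}\right)^{1/2}=\frac{r}{16\Lambda}.
\end{align*}
Since $r\ge32\Lambda\delta$, we conclude that $\E\,\Gamma(X)\le2\delta+r/(16\Lambda)\le\nu/2$.

\emph{Step 4: conclusion.} Let $W'$ be the indicator of the event $\Gamma(X)\le\nu$, and let $a$ be its probability. Markov's inequality gives $a\ge1/2$. We have $H(X)\le\log2+H(X\mid W')$ and $H(Y\mid J)\ge H(Y\mid J,W')$. With Step 2, this yields
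\[
\Phi^*(r)=\Phi(\pi)\le\log2+\E\,\Phi(\pi_{W'})\le\log2+a\,\Phi^*(r/2)+(1-a)\,\Phi^*(r).
\]
Rearranging proves \eqref{eq:halving}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
For integers $i\ge0$, define
\[
t_i:=\frac r4(64\mu\Lambda)^{-i},\qquad\lambda_i:=\frac{2^i}{8\mu^2}.
\]
For $\x\in\cV$ with $r/2<\nm{\x-\x_1}\le r$, let $E_i(\x):=\{j:|(\x-\x_1)[j]|>t_i\}$. Write $p(E):=\sum_{j\in E}p_j$.

\emph{Step 1: sorting the signals by level sets.} Since $|(\x-\x_1)[j]|\le\mu r$,
\[
\frac{r^2}4<\E|(\x-\x_1)[J]|^2\le\frac{r^2}{16}+\mu^2r^2\,p(E_0(\x)).
\]
Thus $p(E_0(\x))>\lambda_0$. Let $i\ge0$ be the first index with $p(E_{i+1}(\x))\le\lambda_{i+1}$. Then
\begin{equation}\label{eq:level}
p(E_i(\x))>\lambda_i,\qquad p(E_{i+1}(\x))\le2\lambda_i .
\end{equation}
Let $\cV_i$ be the set of signals assigned to $i$. If it is nonempty, then $\lambda_i<1$, so $i<\log_2(8\mu^2)$ and
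\begin{equation}\label{eq:ti}
t_i\ge8\mu r/K .
\end{equation}

\emph{Step 2: counting.} Fix a nonempty $\cV_i$. Put $\delta:=t_{i+1}$ and $s:=t_i/(2\mu)=32\Lambda\delta$. By \eqref{eq:ti}, $s\ge4r/K\ge4\rho$. Let $\cX_i$ be a maximal $s$-separated subset of $\cV_i$. Its diameter is at most $2r$.

For $\x\in\cX_i$, put $Z(\x,j):=0$ if $j\notin E_{i+1}(\x)$. Otherwise let $Z(\x,j)$ be a point of $\delta(\mathbb{Z}+\mathrm{i}\mathbb{Z})$ nearest to $(\x-\x_1)[j]$. Then $Y(\x,j):=\x_1[j]+Z(\x,j)$ is within $\delta$ of $\x[j]$.

Let $X$ be uniform on $\cX_i$ and $Z:=Z(X,J)$. This variable takes at most $N_0:=(2\mu r/\delta+3)^2$ values, and $\log N_0\lesssim\ell^2$. By \eqref{eq:level}, $\PP(Z\ne0)\le2\lambda_i$. Apply Gibbs' inequality with weight $1-\lambda_0$ on the value $0$ and weight $\lambda_0/N_0$ on each other value. We obtain
\[
H(Y\mid J)=H(Z\mid J)\le H(Z)\le\log\frac1{1-\lambda_0}+2\lambda_i\log\frac{N_0}{\lambda_0}\lesssim\lambda_i\ell^2 .
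\]
Lemma~\ref{lem:entropy} with $R=2r$, and the bound $\beta\lambda_i\ge1$, now give
\[
\log|\cX_i|\le C\beta\lambda_i\ell^2+2\log K\lesssim\beta\ell^2\lambda_i .
\]

\emph{Step 3: sampling.} Let $\x'\in\cX_i$. By \eqref{eq:level} and the Chernoff bound, at least $m\lambda_i/2$ of the indices $j_1,\dots,j_m$ lie in $E_i(\x')$, except with probability $e^{-m\lambda_i/8}$. Both this exponent and our bound on $\log|\cX_i|$ are proportional to $\lambda_i$. For $m\ge C\beta\ell^2$, the probability of an exception for some $i$ and $\x'$ is therefore at most
\[
\sum_i|\cX_i|e^{-m\lambda_i/8}\le\sum_{i\ge0}e^{-2^im\lambda_0/16}\le2e^{-m/(128\mu^2)} .
\]
Suppose there is no exception, and let $\x\in\cV_i$. Choose $\x'\in\cX_i$ with $\nm{\x-\x'}<s$. Since $\x-\x'\in\cT$, we have $|(\x-\x')[j]|\le\mu s=t_i/2$ for all $j$. Hence $|(\x-\x_1)[j]|>t_i/2$ on $E_i(\x')$. By \eqref{eq:ti},
\[
\nm{A(\x-\x_1)}\ge\sqrt{\frac{\lambda_i}2}\cdot\frac{t_i}2\ge\frac{t_i}{8\mu}\ge\frac rK. \qedhere
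\]
\end{proof}

The remaining lemma uses two standard facts. The first is the median-of-means estimator; see~\cite{hsu}. From $C(1+v/\tau^2)\log(2/\zeta)$ independent copies of a random vector $Z$ with $\E\nm{Z}^2\le v$, one can estimate $\E Z$ within distance $\tau$ with probability at least $1-\zeta$. To do so, average within $C\log(2/\zeta)$ groups and apply the majority rule used at the end of the previous section.

The second is a projection step. If $\bg\in\cU$, $\nm{\bg-\Pi_\cU\bh}\le\tau$ and $\nm{\bg}\ge4\tau$, then
\begin{equation}\label{eq:step}
\nm{\bh-\bg}^2=\nm{\bh}^2-\nm{\Pi_\cU\bh}^2+\nm{\Pi_\cU\bh-\bg}^2\le\nm{\bh}^2-8\tau^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
We describe a routine with input $(\y,r)$. If $r<2\rho$, it returns $\y$. Otherwise it sets $\tau:=r/(10\Lambda)$ and performs at most $14\Lambda^2$ rounds of the following form.
\begin{enumerate}
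\item Run the solver at level $5\tau$, answering each query $\cU$ by $\Pi_\cU\y$. Record its queries $\cU_t$ and its output.
\item Take one new batch of $C\mu^2\Lambda^2\log(2/\zeta)$ samples, where $\zeta:=\varepsilon/(14\Lambda^2LT)$. For each $t$, let $\bg_t\in\cU_t$ be the median-of-means estimate formed from the vectors $\bs{\phi}_{\cU_t}(J,(\tilde\x-\y)[J])$.
\item If $\nm{\bg_t}\ge4\tau$ for some $t$, replace $\y$ by $\y+\bg_t$ for one such $t$. Otherwise stop and return the output of the solver.
\end{enumerate}
If the rounds run out, or if the result is farther than $2r$ from the input vector, the routine returns the input vector instead.

Call the input \emph{valid} if $\nm{\y-\x_1}\le r$ and $r\ge r_*:=\max\{20\Lambda\omega,2\rho\}$. Consider a valid input, so that $\omega\le\tau/2$, and a round that starts with $\nm{\y-\x_1}\le r$. The subspaces $\cU_t$ are independent of the new batch, and $\nm{\tilde\x-\y}\le2r$. By \eqref{eq:phi}, each $\bg_t$ is within $\tau/2$ of $\Pi_{\cU_t}\re(\tilde\x-\y)$, except with conditional probability $\zeta$. It is then within $\tau$ of $\Pi_{\cU_t}(\x_1-\y)$.

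Suppose that no exception occurs. By \eqref{eq:step}, each replacement decreases $\nm{\y-\x_1}^2$ by at least $8\tau^2$. So the bound $\nm{\y-\x_1}\le r$ persists, and there are at most $12.5\Lambda^2$ replacements before the routine stops. In the last round $\nm{\Pi_{\cU_t}(\x_1-\y)}\le5\tau$ for all $t$. The answers in that round were thus $5\tau$-accurate for $\x_1$, and the output is within $5\tau\Lambda=r/2$ of $\x_1$. In particular it is within $2r$ of the input vector, so it is returned.

Put $r_i:=2^{-i}R$, let $\y_{i+1}$ be the result of the routine on $(\y_i,r_i)$, and return $\hat\x:=\y_L$. We always have $\nm{\y_L-\y_i}\le\sum_{i'\ge i}2r_{i'}\le4r_i$. There are at most $14\Lambda^2LT$ estimates in total, so with probability at least $1-\varepsilon$ no exception occurs on a valid input. Let $i$ be the first index with $r_i<r_*$ or $i=L$. By induction, $\nm{\y_i-\x_1}\le r_i$. Hence $\nm{\hat\x-\x_1}\le5r_i\le5\max\{r_*,2^{-L}R\}$.
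\end{proof}

\begin{remark}\label{rmk:variants}
This proof uses the sampling law only through \eqref{eq:phi} and the bound $\E|\bh[J]|^2\le\nm{\bh}^2$, and only for the subspaces of the current round. This gives two variants of Theorem~\ref{thm:stable}(ii).

First, partition $F$ into blocks of rows $F_j$, such as lines in frequency space, and put $\alpha_j:=\sup\{\nm{F_j\bu}:\bu\in\cT,\nm{\bu}=1\}$. Both properties hold with $F_j$ in place of $\ff_j^*$. So the theorem holds for block sampling, with $m$ counting blocks.

Second, each batch may be drawn with probabilities proportional to $\max_t\nm{\Pi_{\cU_t}\ff_j}^2$. These numbers are computable from the queries, and they sum to at most $2\nm{\al}^2$. So adaptive sampling attains the same bound without knowledge of $\al$.
\end{remark}

\section{Proofs for the Examples}\label{sec:exproofs}

We use a minimum distance rule, as in~\cite{yatracos}, to choose among candidates.

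\begin{lemma}[Selection]\label{lem:select}
Given $\bc_1,\dots,\bc_N\in\range(G)$, at most $N^2$ queries with $\nu$-accurate answers for $\x$ suffice to select a candidate $\bc$ with $\nm{\bc-\x}\le3\min_i\nm{\bc_i-\x}+2\nu$.
\end{lemma}

\begin{proof}
Query all lines $\cU=\R(\bc_i-\bc_{i'})$, and let $\ba_\cU$ be the answers. Choose the candidate $\bc$ minimizing $\max_\cU\nm{\Pi_\cU\bc-\ba_\cU}$. At the candidate $\bc^*$ nearest to $\x$, this maximum is at most $\nm{\bc^*-\x}+\nu$. Taking $\cU=\R(\bc-\bc^*)$ gives $\nm{\bc-\bc^*}\le2(\nm{\bc^*-\x}+\nu)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
The range of $G$ is a union of $N$ polyhedral cones $\mathcal{C}_i$ with $\log N\le kd\log(2en/k)$~\cite{berk22,berk23}. Query each subspace $\mathcal{C}_i-\mathcal{C}_i\subseteq\cT$, and project each answer on $\range(G)$. One answer is within $\nu$ of $\x$, so one of these candidates is within $2\nu$. Apply Lemma~\ref{lem:select}.
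\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:benign}]
(a) Let $\y\in\R^n$ and let $\z$ minimize $\nm{G(\z)-\y}$. A minimizer exists because $\range(G)$ is closed. For each $\bv$ there is $M\in\cM(\z)$ with $G(\z+t\bv)=G(\z)+tM\bv$ for small $t>0$, and minimality gives $\ip{M\bv}{\y-G(\z)}\le0$. By separation, $0$ lies in the convex hull of the vectors $M^*(\y-G(\z))$, $M\in\cM(\z)$. By Carath\'eodory's theorem, there are $M_0,\dots,M_k\in\cM(\z)$ and a convex combination $\bar M$ of them with
\begin{equation}\label{eq:stat}
\bar M^*(\y-G(\z))=0 .
\end{equation}
Associate to $\y$ the $N+k+1$ queries $\range(M_l)$ and $\R(G(\z)-G(\z_i))$.

We claim that if $\x\in\cV$, $r\ge\rho$, and $\nm{\Pi_\cU(\x-\y)}\le\gamma r/8$ for all these queries, then $\nm{G(\z)-\x}\le r/2$. Let $\z_i$ be the starting point for $\x$. Write $\bc:=G(\z)$, $\bc':=G(\z_i)$ and $R:=\nm{\bc'-\x}$. Since $\nm{\bc-\y}\le\nm{\bc'-\y}$,
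\[
\nm{\bc-\x}^2-R^2\le2\ip{\bc-\bc'}{\y-\x}\le\frac{\gamma r}4\left(\nm{\bc-\x}+R\right).
\]
So $\nm{\bc-\x}\le R+\gamma r/4$. The claim follows if $R\le r/4$ or $\nm{\bc-\x}\le\rho/2$. Otherwise $\rho/2<\nm{\bc-\x}\le(1+\gamma)R$, and there is a $\gamma$-descent direction $\bv$ at $\z$. By \eqref{eq:stat}, some $l$ has $\ip{M_l\bv}{\y-\bc}\le0$. Then
\begin{equation}\label{eq:descent}
\gamma\nm{M_l\bv}\nm{\x-\bc}\le\ip{M_l\bv}{\x-\y}\le\frac{\gamma r}8\nm{M_l\bv},
\end{equation}
which proves the claim.

The solver at level $\nu$ starts with $\y=0$ and $r=1$. While $r>40\nu/\gamma$, it sets $\tau:=\gamma r/40$ and makes the queries associated to $\y$. Subtracting $\Pi_\cU\y$ from the answers gives vectors $\bg_\cU$ within $\tau$ of $\Pi_\cU(\x-\y)$. If one of them has norm at least $4\tau$, the solver adds it to $\y$. Otherwise it replaces $(\y,r)$ by $(G(\z),r/2)$. At the end it outputs $\y$.

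By \eqref{eq:step} and the claim, $\nm{\y-\x}\le r$ throughout, and there are at most $200/\gamma^2$ additions for each value of $r$. At most $\log_2(2/\rho)$ values of $r$ are used. This gives the stated $T$ and $\Lambda$. On inaccurate answers, the solver is stopped after $T$ queries.

(b) Run the same procedure with $\nu=\gamma\rho/40$, but replace the list of queries by the single subspace $\cU$ spanned by $\range(\bar M)$ and the $N$ lines. The claim still holds, because averaging the descent inequalities shows that $\bar M\bv\ne0$, and with \eqref{eq:stat} it gives \eqref{eq:descent} for $\bar M$.

Draw rows with probabilities $\nm{\Pi_\cU\ff_j}^2/\dim\cU$. Then \eqref{eq:phi} holds for $\cU$ with $\mu^2=\dim\cU\le N+k$. Median-of-means produces $\bg_\cU$ within $\tau$ of $\Pi_\cU(\x_0-\y)$ from $C(N+k)\gamma^{-2}\log(2/\zeta)$ new samples, except with probability $\zeta$. A union bound over the $C\gamma^{-2}\log(2/\rho)$ iterations finishes the proof.
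\end{proof}

A matrix with rows $\bw_i^*$ satisfies the \emph{weight distribution condition} with constant $\epsilon$ if, for all unit vectors $\bu,\bu'$ at angle $\theta$, the matrix
\[
\sum_{i:\ \ip{\bw_i}{\bu}>0,\ \ip{\bw_i}{\bu'}>0}\bw_i\bw_i^*-\frac{\pi-\theta}{2\pi}\,\mathrm{Id}-\frac{\sin\theta}{2\pi}R_{\bu,\bu'}
\]
has operator norm at most $\epsilon$. Here $R_{\bu,\bu'}$ exchanges $\bu$ and $\bu'$ and vanishes on their orthogonal complement.

\begin{proof}[Proof of Proposition~\ref{prop:wdc}]
Multiply $G$ by $2^{(d-1)/2}$, which does not change its range, and write $\epsilon=cd^{-16}$. For nonzero $\z,\z_*$ and $M\in\cM(\z)$, we use the following facts.
\begin{enumerate}
\item[(F1)] The singular values of $M$ lie in $[\frac12,2]$.
\item[(F2)] If $\ip{\z}{\z_*}\ge0$, there is $a\ge d^{-3}/2$ such that $M^*G(\z_*)-a\z_*$ is within $Cd^3\sqrt\epsilon\,\nm{\z_*}$ of the line $\R\z$.
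\item[(F3)] If $\nm{\z-\z_*}\le r_0:=10^{-5}d^{-2}\nm{\z_*}$, then $\nm{M^*(G(\z)-G(\z_*))-(\z-\z_*)}\le\frac18\nm{\z-\z_*}$.
\end{enumerate}
Fact (F1) follows from the case $\theta=0$ of the condition in each layer. The other two are Lemmas 5.2 and 5.6 of~\cite{hhhv}, with no noise and with the isometry $W^{(d)}$ as measurement matrix. For (F2), let $\z$ tend to $0$ along its ray. The coefficient there is $a=\prod_{i=0}^{d-2}(1-\theta_i/\pi)$, where $\theta_0\le\pi/2$ and the iterated angles satisfy $\theta_i\le3\pi/(i+3)$~\cite{hv}. For (F3), use the condition with the larger constant $10^{-10}(d-1)^{-6}$.

Let $\x=G(\z_*)\in\ball$, so that $\nm{\z_*}\le2$. We may assume $\nu\le1$. Fix a unit vector $\z_1$. For each sign, the solver picks $M\in\cM(\pm\z_1)$, queries $\range(M)$, and forms the span of $\z_1$ and $M^*\ba$, where $\ba$ is the answer. In both spans, and for each power of two $t\in[\nu,4]$, it takes a $(10^{-5}d^{-2}t/4)$-net of the disc of radius $t$. From each net point it makes $\lceil\log(2/\nu)\rceil$ steps
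\[
\z\leftarrow\z-M^*(G(\z)-\ba),
\]
where $M\in\cM(\z)$ and $\ba$ answers the query $\range(M)$. It applies Lemma~\ref{lem:select} to $0$ and the images under $G$ of the final points.

Suppose that $\nm{\z_*}\ge C_1d^5\nu$ for a large absolute constant $C_1$. By (F1) and (F2), one of the two spans is within
\[
2d^3\left(Cd^3\sqrt\epsilon\,\nm{\z_*}+2\nu\right)\le r_0/2
\]
of $\z_*$. So some net point is within $r_0$ of $\z_*$. By (F3), each step from that point turns an error $r\le r_0$ into an error at most $r/8+2\nu\le r_0$. One candidate is thus within $C\nu$ of $\x$. If instead $\nm{\z_*}<C_1d^5\nu$, the candidate $0$ is within $2C_1d^5\nu$ of $\x$. There are at most $Cd^4\log(4/\nu)$ candidates and $\nu\ge\rho/\Lambda$, which gives the stated bounds.
\end{proof}

\section{Proofs of the Lower Bounds}

We construct both networks in $\R^{n_0}$, with coordinates as measurements. To pass to $F$, compose with an isometry $V:\R^{n_0}\to\R^n$ such that each row of $FV$ has at most one nonzero entry. For real $F$, take $n_0$ columns of $F^*$. For the DFT with $n>2n_0$, take the normalized cosines of frequencies $1,\dots,n_0$. This preserves $\nm{\al}$ and invertibility, and each row of $F$ reveals at most one coordinate.

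\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $q:=\lfloor\mu^2/21^2\rfloor$, $L:=\lfloor\Lambda^2/38^2\rfloor$ and $B:=\lfloor T^{1/4}\rfloor\ge16$. A \emph{node} is a word $s$ over $[B]$ of length between $1$ and $L$. To each node attach two independent uniform signs $v_s,w_s$, viewed as coordinate functions on a Boolean cube $\Omega$. Define
\[
u_s^0:=w_s+\operatorname{sign}\Big(\sum_{s'\text{ a prefix of }s}v_{s'}\Big),\qquad u_s^1:=u_s^0+v_s ,
\]
where prefixes are nonempty and include $s$, and $\operatorname{sign}(0)=0$. These functions are bounded by $3$.

Identify $\R^{n_0}$, $n_0:=q|\Omega|$, isometrically with the orthogonal sum of $q$ copies of $L^2(\Omega)$, called blocks. Coordinates are function values divided by $\sqrt{|\Omega|}$. Let $\bu_1,\bu_2,\dots$ list the copies of all $u_s^0$ and $u_s^1$ in all blocks, and put
\[
G(\z):=\sum_i\big[\sigma(z_1-2iz_2)-2\sigma(z_1-(2i+1)z_2)+\sigma(z_1-(2i+2)z_2)\big]\bu_i .
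\]
The $i$th bracket is nonnegative, and is positive exactly when $z_2\ne0$ and $2i<z_1/z_2<2i+2$. Hence $\range(G)$ is the union of the rays through the $\bu_i$.

\emph{Coherence.} Every element of $\Delta(\cT)$ has the form $\bh=a\bu_i+a'\bu_{i'}$ with $i\ne i'$. If the two vectors belong to different nodes or blocks, inner products with the corresponding functions $w_s$ give $|a|,|a'|\le\nm{\bh}$. Otherwise, up to exchanging their roles, $\bh=(a+a')u_s^0+a'v_s$. Then $|a+a'|\le\nm{\bh}$, and $\nm{u_s^0}\le\sqrt2$ gives $|a'|\le3\nm{\bh}$. In all cases $|a|+|a'|\le7\nm{\bh}$. So each coordinate of $\bh$ is at most $21\nm{\bh}/\sqrt{|\Omega|}$ in modulus, and $\nm{\al}^2\le21^2q\le\mu^2$.

\emph{Invertibility.} Let $\x$ be a copy of $a u_s^0$ or $a u_s^1$ in some block, with $a\ge0$. In that block, $\ip{\x}{v_{s'}}=0$ if $s'$ is not a prefix of $s$. If $s'$ is a prefix, symmetry and Khintchine's inequality give $\ip{\x}{v_{s'}}\ge a/(2\sqrt L)$. The lines spanned by $v_{s'}=u_{s'}^1-u_{s'}^0$ lie in $\cT$.

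In each block, the solver builds a word of length $L$ letter by letter. It queries the $B$ lines for the possible extensions $s'$ and keeps the one with the largest estimate of $\ip{\x}{v_{s'}}$. It then queries the lines of the $2qL$ rays belonging to the visited nodes, and projects each answer on its ray. It applies Lemma~\ref{lem:select} to these points and $0$.

If $\nu<a/(4\sqrt L)$, the node $s$ is visited in the correct block, and some candidate is within $\nu$ of $\x$. Otherwise $\nm{\x}\le3a\le12\sqrt L\,\nu$. The error is thus at most $38\sqrt L\,\nu\le\Lambda\nu$. The number of queries is at most $12(qLB)^2\le T$.

\emph{Number of measurements.} Let $\x_0$ be the copy of $u_s^0/2$ in a uniformly random block, for a uniformly random word $s$ of length $L$. These signals lie in $\cV$ and are at mutual distance at least $1/\sqrt2>2/3$. So the decoder identifies $s$ with probability at least $1/2$. On average at most $m/q$ measurements fall in the block of $\x_0$. Each of them takes at most five values, and all others vanish. Fano's inequality, with the block and the rows given, yields
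\[
\tfrac12L\log B\le\frac mq\log5+\log2 .
\]
As $B\ge16$, we get $m\ge qL\log B/7\ge c\mu^2\Lambda^2\log T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Following Gale~\cite{gale}, let $\bw_i\in\R^k$, $i\in[3k]$, be the unit vector in the direction of $(-1)^i(1,i,\dots,i^{k-1})$. For every $\bv$, at least $k$ indices satisfy $\ip{\bw_i}{\bv}\ge0$. Indeed, if two consecutive indices both fail, the polynomial with coefficient vector $\bv$ has a root between them. This happens for at most $k-1$ of the $3k-1$ consecutive pairs, and each index belongs to at most two pairs.

For $\bu,\bv\in\R^k$, define $G(\bu,\bv):=(\bv,G'(\bu,\bv))$, where
\[
G'(\bu,\bv)_{a,i}:=\frac1{\sqrt{3k}}\,\sigma\Big(\sigma(u_a)+\frac{\ip{\bw_i}{\bv}}{\sqrt k}\Big),\qquad a\in[k],\ i\in[3k].
\]
Since $\bv=\sigma(\bv)-\sigma(-\bv)$, this is a network of depth three. Its whole range is attained with $\bu\ge0$.

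\emph{Coherence.} Let $\bh:=G(\bu,\bv)-G(\bu',\bv')$ with $\bu,\bu'\ge0$. Then $\nm{\bv-\bv'}\le\nm{\bh}$. The map $G'$ is $1$-Lipschitz in $\bv$, and the choice of the $\bw_i$ gives $\nm{G'(\bu,\bv)-G'(\bu',\bv)}\ge\nm{\bu-\bu'}/\sqrt3$. Hence $\nm{\bu-\bu'}\le4\nm{\bh}$. It follows that $|h_{a,i}|\le5\nm{\bh}/\sqrt{3k}$, so $\nm{\al}^2\le k+25k$.

\emph{Invertibility.} Let $M$ be the Jacobian of $G$ on the open cone where all $u_a>\nm{\bv}$. Put $\cU:=\range(M)$ and $\bg:=M(\bu-\bu',\bv-\bv')$. Then $\nm{\bg}\le6\nm{\bh}$. Also $\ip{\bg}{\bh}\ge\nm{\bh}^2$, because $(t-t')(\sigma(t)-\sigma(t'))\ge(\sigma(t)-\sigma(t'))^2$. Thus $\nm{\bh}\le6\nm{\Pi_\cU\bh}$ for all $\bh\in\cT$. The solver queries $\cU$ and returns a point of the range whose projection is within $\nu$ of the answer, or $0$ if there is none. Its error is at most $12\nu$.

\emph{Indistinguishable signals.} With fewer than $k^2$ rows, there is an $a$ for which fewer than $k$ coordinates $(a,i)$ are observed. Lagrange interpolation at the corresponding integers gives a vector $\bv$ with $\nm{\bv}\le k^{Ck}$ and $\ip{\bw_i}{\bv}=-\sqrt k$ for all these $i$. Then $G(0,\bv)$ and $G(\bs{e}_a,\bv)$ have the same measurements. They are at distance at least $1/\sqrt3$ and have norms at most $1+2\nm{\bv}$. Dividing both by this number completes the proof.
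\end{proof}

\end{document}
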